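# Convergence Rate Bounds for Iterative Random Functions Using Multiscale Coupling

Claude

*Autonomous unpublished manuscript*

**Abstract.** The One-Shot Coupling Theorem of Sixta and Rosenthal converts contraction in expected distance, at rate $D$, into a total variation bound of order $D^n$. It requires the transition kernel to be Lipschitz in total variation. We prove a Multiscale Coupling Theorem that contains this result and requires only that two copies of the chain can be brought from one distance scale to the next with sufficient probability. We apply it to autoregressive and ARCH processes. For random-functional autoregressive processes, every noise density gives an explicit bound of order $D^n$. If the density is bounded by $K$ and has variance at most $\sigma^2$, we obtain a bound of order $n^ND^n$ that uses no other information about the noise, with $N$ of order $\log(K\sigma)$ for fixed $D$. This removes the continuity and shape conditions from the Sideways Theorem. We show that the logarithmic order of $N$ is optimal. For general chains with transition density bounded by $K$, the coalescing condition can be dropped altogether, and the optimal exponent has order $K$.

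**Contents.** 1 Introduction · 2 Background and notation · 3 Multiscale coupling · 4 Random-functional autoregressive processes · 5 Autoregressive conditional heteroscedastic processes · References · 6 Appendix

## 1 Introduction

Quantitative convergence bounds for Markov chains are usually wanted in total variation. On continuous state spaces, however, it is often much easier to show that two copies of a chain approach each other at a geometric rate $D$. We ask how little needs to be added to such a contraction to obtain an explicit total variation bound with the same rate.

One-shot coupling, due to Roberts and Rosenthal [11] and developed by Madras and Sezer [7], lets the copies approach each other and then makes a single attempt to merge them. Sixta and Rosenthal [12] formulated the method as the One-Shot Coupling Theorem. Their Sideways Theorem applies it to additive noise whose density is bounded, continuous and has finitely many extrema. The method has since been extended to stronger divergences for Hamiltonian Monte Carlo [1]. A single attempt retains the rate $D$ when its failure probability is at most proportional to the distance between the copies. With a Hölder bound of exponent $\alpha<1$ it gives only $D^\alpha$.

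Two other approaches are available. Interpolation inequalities, such as those of Rásonyi [10], assume decay of characteristic functions and lose a power of the rate under finite smoothness. The spectral results of Wu [14] and of Guibourg, Hervé and Ledoux [4] are the closest to ours. Under compactness assumptions, which cover autoregressive models with absolutely continuous noise, they give bounds $A_\rho\rho^n$ for every $\rho>D$. At this level of generality $A_\rho$ is not explicit, and its dependence on the noise is not controlled.

This paper proves the following.

1. **A weaker coalescing condition suffices** (Theorem 3.1). An attempt to merge may fail with a fixed probability, however close the copies are. It may also be replaced by several attempts, each of which only reaches a finer scale. The One-Shot Coupling Theorem is the case of one scale and no fixed failure probability.
2. **Every noise density gives the order $D^n$**, with an explicit constant and no loss in the rate (Theorems 4.1 and 5.1).
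3. **A bound on the density gives a uniform bound** of order $n^ND^n$. Its constants involve no modulus of continuity and no minorization. For additive noise, $N$ is logarithmic in the density bound (Theorem 4.2). For general chains it is linear (Theorem 3.4).
4. **Both orders of $N$ are optimal** (Theorem 4.3 and Example 3.2).

To our knowledge, uniform bounds of the kind in item 3 have not appeared before.

Several tools are borrowed. The distances of Section 2.2 are those used by Hairer and Mattingly [5] to approximate total variation. Lemma 3.2 is a two-norm inequality in the tradition of Doeblin and Fortet [2], and its proof starts from McShane's infimum formula [9]. Using entropy increments to limit the number of irregular scales is an idea from the work of Hochman [6] and Varjú [13] on self-similar measures. The lemmas and the longer arguments are proved in Section 6.

## 2 Background and notation

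Let $P$ be a Markov kernel on a complete separable metric space $(\mathcal X,d)$, and let $\{X_n\}$ and $\{X_n'\}$ be two copies of the chain. We write $\mathcal L(X)$ for the law of $X$ and put
$$\nu_n=\mathcal L(X_n)-\mathcal L(X_n').$$
The letter $\nu$ denotes a difference of two probability measures. For a bounded measurable function $u$, let $\operatorname{osc}u=\sup u-\inf u$, and let $\operatorname{Lip}u$ be its Lipschitz constant.

### 2.1 Total variation distance

The total variation norm is
$$\|\nu\|=\sup_A|\nu(A)|=\sup\{\nu(u):\operatorname{osc}u\le1\}.$$
It is at most $1$, it is convex under mixtures, and $\|\nu P\|\le\|\nu\|$.

### 2.2 Wasserstein distance

The Wasserstein distance $W(\mu,\mu')$ is the infimum of $E[d(Y,Y')]$ over couplings of $\mu$ and $\mu'$. We set $W_0=W(\mathcal L(X_0),\mathcal L(X_0'))$, so that $W_0\le E[d(X_0,X_0')]$.

**Definition 2.1 (Total variation at scale $r$).** Put $\|\nu\|_0=\|\nu\|$ and, for $r>0$,
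$$\|\nu\|_r=\sup\{\nu(u):\operatorname{osc}u\le1,\ \operatorname{Lip}u\le 1/r\}.$$

By Kantorovich duality, this is the Wasserstein distance for the metric $\min(1,d/r)$.

**Proposition 2.1.** *Let $\nu=\mu-\mu'$ and $r>0$. Then:*

1. $\|\nu\|_r\le\min\{1,W(\mu,\mu')/r\}$;
2. $\|\nu\|_{r/a}\le a\|\nu\|_r$ *for $a\ge1$;*
3. $\|\nu\|_r\uparrow\|\nu\|$ *as $r\downarrow0$.*

See Section 6.1 for the proof.

### 2.3 Coupling

**Definition 2.2 (Contraction condition).** The contraction condition holds with $D\in(0,1)$ if
$$W(P(x,\cdot),P(x',\cdot))\le D\,d(x,x')\qquad\text{for all }x,x'.$$

For iterated random functions $X_n=g_{\theta_n}(X_{n-1})$, it is enough that $E[d(g_\theta(x),g_\theta(x'))]\le D\,d(x,x')$. The condition gives $\operatorname{Lip}(Pu)\le D\operatorname{Lip}u$, and hence
$$\|\nu_n\|_r\le D^nW_0/r\qquad(r>0).\tag{1}$$
If $P(x,\cdot)$ has a finite first moment, the fixed point theorem gives a stationary law $\pi$ with a finite first moment. Taking $X_0'\sim\pi$ turns each bound below into a bound on the distance to stationarity.

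With its conditions imposed on all pairs of starting points, the One-Shot Coupling Theorem [12] reads as follows. If the contraction condition holds and $\|P(x,\cdot)-P(x',\cdot)\|\le C\,d(x,x')$, then $\|\nu_n\|\le CD^{n-1}W_0$.

## 3 Multiscale coupling

**Theorem 3.1 (Multiscale Coupling Theorem).** *Suppose that the contraction condition holds.*

**(a) One scale.** *Suppose that, for some $\varepsilon\in[0,1)$ and $C>0$,*
$$\|P(x,\cdot)-P(x',\cdot)\|\le\varepsilon+C\,d(x,x')\qquad\text{for all }x,x'.\tag{2}$$
*Then, for $n\ge1$,*
$$\|\nu_n\|\le\varepsilon^n+CW_0\sum_{k=0}^{n-1}\varepsilon^kD^{n-1-k}.\tag{3}$$
*In particular, if $\varepsilon<D$, then*
$$\|\nu_n\|\le\max\Big\{1,\frac{CW_0}{D-\varepsilon}\Big\}D^n.\tag{4}$$

**(b) Several scales.** *Suppose that there are $C\ge1/2$ and scales $r_0>r_1>\dots>r_N=0$, with $N\ge1$, such that*
$$\|P(x,\cdot)-P(x',\cdot)\|_{r_j}\le D+\frac{C\,d(x,x')}{r_{j-1}}\qquad\text{for all }x,x'\text{ and }1\le j\le N.\tag{5}$$
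*Then, with $A=\max\{1,W_0/r_0\}$ and for $n\ge0$,*
$$\|\nu_n\|\le A\sum_{k=0}^N\binom nk(2C)^kD^{n-k}\le A\Big(e+\frac{2eCn}{DN}\Big)^ND^n.\tag{6}$$

Setting $\varepsilon=0$ in (3) gives the One-Shot Coupling Theorem with its original constant. Condition (5) says, roughly, that copies well within distance $r_{j-1}$ can be brought within distance $r_j$ with probability about $1-D$. The ratios $r_{j-1}/r_j$ do not appear in (6). This is what will make the bounds of Section 4 uniform.

The difficulty with repeated attempts is that a failed attempt may push the copies apart and spoil the contraction. The next lemma avoids this by splitting a test function into two parts that can be treated separately.

**Lemma 3.2 (Splitting).** *Suppose that $\|P(x,\cdot)-P(x',\cdot)\|_r\le\varepsilon+d(x,x')/R$ for all $x,x'$, where $r,\varepsilon\ge0$ and $R>0$.*

1. *If $r=0$, then $\|\nu P\|\le\varepsilon\|\nu\|+\|\nu\|_R$.*
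2. *If $r>0$, $\varepsilon\le D$ and the contraction condition holds, then $\|\nu P\|_r\le D\|\nu\|_r+\|\nu\|_{R/2}$.*

See Section 6.2 for the proof. Part 1 does not use contraction, so it can be combined with any bound on the Wasserstein distance between the copies.

*Proof of Theorem 3.1.* (a) Lemma 3.2 with $R=1/C$, together with (1), gives
$$\|\nu_n\|\le\varepsilon\|\nu_{n-1}\|+CW_0D^{n-1}.$$
Iterating proves (3). If $\varepsilon<D$, the sum in (3) equals $(D^n-\varepsilon^n)/(D-\varepsilon)$, which gives (4).

(b) Put $a_n(j)=\|\nu_n\|_{r_j}$. Lemma 3.2 with $\varepsilon=D$ and $R=r_{j-1}/C$, followed by Proposition 2.1, gives
$$a_n(j)\le D\,a_{n-1}(j)+2C\,a_{n-1}(j-1),\qquad 1\le j\le N.$$
Also $a_0(j)\le A$, and $a_n(0)\le AD^n$ by (1). Induction on $n$ with Pascal's rule yields
$$a_n(j)\le A\sum_{k=0}^j\binom nk(2C)^kD^{n-k}.$$
The case $j=N$ is the first inequality in (6). With $\beta=2C/D$ and $0<\delta\le\beta$, we have
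$$\sum_{k=0}^N\binom nk\beta^k\le(\beta/\delta)^N(1+\delta)^n.\tag{7}$$
Choose $\delta=\beta N/(N+\beta n)$. Then $\beta/\delta=1+\beta n/N$ and $n\delta\le N$, which gives the second inequality. ∎

Once several steps are allowed, a condition of the form (2) is also necessary.

**Corollary 3.3.** *Assume the contraction condition and let $\rho\in(D,1]$. The following are equivalent.*

1. *For some $A<\infty$ and $\rho'\in(0,\rho)$, we have $\|P^n(x,\cdot)-P^n(x',\cdot)\|\le A(1+d(x,x'))(\rho')^n$ for all $n,x,x'$.*
2. *For some $m\ge1$ and $t>0$, we have $\sup_{d(x,x')\le t}\|P^m(x,\cdot)-P^m(x',\cdot)\|<\rho^m$.*

*Proof.* Given 1, take $t=1$ and $m$ large. Given 2, the kernel $P^m$ contracts at rate $D^m$ and satisfies (2) with $C=1/t$ and some $\varepsilon<\rho^m$. Apply (3) to $P^m$, and use the fact that $\|\nu_n\|$ is nonincreasing. ∎

**Example 3.1 (Both rates in (3) occur).** Let $X_n=DX_{n-1}+Z_n$, where the $Z_n$ are i.i.d., equal to $0$ with probability $\varepsilon$ and standard normal otherwise. Then (2) holds. Start from points $x\ne x'$. The atom at $D^nx$ gives $\|\nu_n\|\ge\varepsilon^n$.

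Write $X_n=D^nx+S_n$. The sequence $S_n$ is tight, so there is $\xi>0$ with $|E[e^{i\xi S_n}]|\ge1/2$ for all $n$. Therefore $\|\nu_n\|\ge\frac14|e^{i\xi D^n(x-x')}-1|$, which has order $D^n$.

An upper bound with two analogous terms is known for a particular continuous-time process [8, Theorem 3.4].

### 3.1 Chains with a bounded transition density

When the transition density is bounded, no coalescing condition is needed.

**Theorem 3.4.** *Assume the contraction condition. Suppose that $P(x,\cdot)\le K\lambda(\cdot)$ for all $x$, where $\lambda$ is a probability measure with a finite first moment. Put $N=K/D^2$. Then, for all initial laws and all $n\ge1$,*
$$\|\nu_{n+1}\|\le\sqrt{eK/2}\,\Big(e+\frac{en}{N}\Big)^ND^n.$$

The proof is in Section 6.3. It locates the spectrum by contraction, in the spirit of [14, 4], and then uses Carleman's resolvent inequality to obtain a constant that depends only on $K$ and $D$.

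**Example 3.2 (The exponent must be linear in $K$).** Let $K\ge3$ be an integer and let $B>1/D$. Take the states $x_0=0$ and $x_j=B+\dots+B^j$, $1\le j<K$, on the real line. The state $x_0$ is absorbing. From any other $x_j$, the chain stays with probability $p=(D-1/B)/(1-1/B)$ and otherwise moves to $x_{j-1}$.

With a common coin, the expected distance between adjacent states shrinks by a factor at most $p+(1-p)/B=D$. So the contraction condition holds, and $P(x,\cdot)\le K\lambda$ for uniform $\lambda$. Starting from $x_{K-1}$ and $x_0$,
$$\|\nu_n\|\ge\binom n{K-2}(1-p)^{K-2}p^{n-K+2}.$$
Since $p\to D$ as $B\to\infty$, no bound $O(n^\kappa D^n)$ with $\kappa<K-2$ holds uniformly under the hypotheses of Theorem 3.4.

## 4 Random-functional autoregressive processes

We now consider processes on $\mathbb R^q$ of the form
$$X_n=g(\theta_{1,n},X_{n-1})+\theta_{2,n},$$
where the pairs $(\theta_{1,n},\theta_{2,n})$ are i.i.d. copies of $(\theta_1,\theta_2)$, independent of $X_0$. Throughout this section we assume the following.

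1. **Contraction condition:** $E|g(\theta_1,x)-g(\theta_1,x')|\le D|x-x'|$ for all $x,x'$, where $D\in(0,1)$.
2. **Existence of a density:** given $\theta_1$, the variable $\theta_2$ has a Lebesgue density $f(\cdot\mid\theta_1)$.

The Sideways Theorem [12] treats $q=1$. It further requires $f(\cdot\mid\theta_1)$ to be continuous, to be bounded by $K$ and to have at most $M$ local extrema. Its constant grows linearly in $M$. Our first result needs none of these requirements.

**Theorem 4.1 (Arbitrary densities).** *Let*
$$\omega(t)=E\Big[\sup_{|\Delta|\le t}\|\mathcal L(\theta_2\mid\theta_1)-\mathcal L(\theta_2+\Delta\mid\theta_1)\|\Big].$$
*There is $t>0$ with $\omega(t)\le D/2$, and for every such $t$,*
$$\|\nu_n\|\le\max\{1,2W_0/t\}\,D^n.$$

*Proof.* Translation is continuous in $L^1$. Hence the supremum is measurable, and $\omega(t)\to0$ as $t\to0$ by dominated convergence. Put $\Delta=g(\theta_1,x)-g(\theta_1,x')$. Conditioning on $\theta_1$ and applying Markov's inequality gives
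$$\|P(x,\cdot)-P(x',\cdot)\|\le\omega(t)+\Pr(|\Delta|>t)\le\frac D2+\frac Dt|x-x'|.$$
Now apply (4). ∎

The admissible $t$ can be arbitrarily small, even among densities on $[0,1]$ that are bounded by $2$. The next theorem removes this dependence on the shape of the density.

**Theorem 4.2 (Uniform Sideways Theorem).** *Suppose that $f\le K$ and $E[\operatorname{tr}\operatorname{Cov}(\theta_2\mid\theta_1)]\le q\sigma^2$. Put*
$$J=\log\big(K(4\pi e\sigma^2)^{q/2}\big),\qquad N=\lceil 8J/D^2\rceil.$$
*Then $J>0$, and for all $n\ge0$,*
$$\|\nu_n\|\le\max\Big\{1,\frac{W_0}\sigma\Big\}\Big(e+\frac{8e\sqrt q\,n}{DN}\Big)^ND^n.\tag{8}$$
*Moreover, for $\eta\in(0,1)$, we have $\|\nu_n\|\le\eta$ whenever*
$$n\ge\frac2{1-D}\Big(N\log\frac{16\sqrt q}{1-D}+\log\frac{\max\{1,W_0/\sigma\}}\eta\Big).\tag{9}$$

By Theorem 4.1, no individual process needs the polynomial factor in (8). A uniform bound does need it, with a degree of the stated order.

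**Theorem 4.3 (Optimality).** *Let $D\in(0,1)$ and $b=\lceil2(1+D)^2/(1-D)^2\rceil$. For each integer $m\ge1$ there is $c=c(D,m)>0$ with the following property. For every $n\ge m$ there is a process on $\mathbb R$ satisfying the assumptions of this section, in which $\theta_2$ is independent of $\theta_1$, takes values in $[0,1]$ and has density at most $b^{m+1}$, and for which $X_0=1/2$ and $X_0'=0$ give*
$$\|\nu_n\|\ge\frac{c^m}e\binom nmD^n.$$

The construction is in Section 6.5. To compare the two theorems, take $q=\sigma=1$ and $W_0\le1$. Let $\kappa(D,K)$ be the infimum of the exponents $\kappa$ for which $\|\nu_n\|=O(n^\kappa D^n)$ uniformly over the processes in Theorem 4.2. For $K\ge b^2$,
$$\Big\lfloor\frac{\log K}{\log b}\Big\rfloor-1\ \le\ \kappa(D,K)\ \le\ \Big\lceil\frac8{D^2}\log\big(K\sqrt{4\pi e}\big)\Big\rceil.$$
Thus $\kappa(D,K)$ has order $\log K$ for each fixed $D$. We do not determine the leading constant.

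Some control of the spread of the noise is unavoidable in Theorem 4.2. Rescaling the examples of Theorem 4.3 by $b^{m+1}$ makes $K=1$ while the exponent $m$ remains arbitrary.

The proof of Theorem 4.2 rests on two lemmas. For $s>0$, let $f_s$ be the convolution of $f(\cdot\mid\theta_1)$ with the centred normal density of covariance $s^2I_q$. Put
$$h(f_s)=-\int f_s\log f_s,\qquad H(s)=E[h(f_s)].$$

**Lemma 4.4 (Entropy increments control coalescence).** *Under the hypotheses of Theorem 4.2, $J>0$, the function $H$ is finite and nondecreasing, and $H(\sigma)-H(s)\le J$ for all $s>0$. For $0<s<S$ and $r>0$,*
$$\|P(x,\cdot)-P(x',\cdot)\|_r\le\frac{2s\sqrt q}r+\sqrt{2(H(S)-H(s))}+\frac{D|x-x'|}{\sqrt{2\pi(S^2-s^2)}}.\tag{10}$$

A range of scales over which the entropy barely changes can therefore be crossed in one step, however long the range is. The total change is at most $J$, so few such ranges are needed.

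**Lemma 4.5 (Choice of scales).** *Under the hypotheses of Theorem 4.2, condition (5) holds with $C=4\sqrt q$ for some scales $r_0>\dots>r_{N'}=0$, where $1\le N'\le N$ and $r_0=8\sqrt q\,\sigma/D$.*

Both lemmas are proved in Section 6.4.

*Proof of Theorem 4.2.* Since $r_0\ge\sigma$ and $N'\le N$, Lemma 4.5 and Theorem 3.1(b) give
$$\|\nu_n\|\le\max\{1,W_0/\sigma\}\,D^n\sum_{k=0}^N\binom nk\beta^k,\qquad\beta=8\sqrt q/D.$$
Inequality (7) with $\delta=\beta N/(N+\beta n)$ gives (8). With $\delta=(1-D)/(2D)$ it gives
$$\|\nu_n\|\le\max\{1,W_0/\sigma\}\Big(\frac{16\sqrt q}{1-D}\Big)^N\Big(\frac{1+D}2\Big)^n.$$
This implies (9), because $(1+D)/2\le e^{-(1-D)/2}$. ∎

### 4.1 An example with an unbounded noise density

The constants in (8) are large. When the density is known, it will usually be better to apply Theorem 3.1(a) directly.

**Numerical Example 4.1.** Let $X_n=\frac12\sin X_{n-1}+Z_n$ with i.i.d. $Z_n\sim\chi^2(1)$, and take $X_0=0$ and $X_0'=1$. The noise density is unbounded and the kernel is not Lipschitz in total variation, so neither theorem of [12] applies to it.

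The density is decreasing on $(0,\infty)$. Hence
$$\|\mathcal L(Z)-\mathcal L(Z+\Delta)\|=\Pr(Z\le|\Delta|)\le\sqrt{2|\Delta|/\pi}\le\tfrac14+\tfrac2\pi|\Delta|.$$
Thus (2) holds with $\varepsilon=1/4$ and $C=1/\pi$. With $D=1/2$, inequality (4) gives
$$\|\nu_n\|\le\frac4\pi\,2^{-n},$$
which is below $0.01$ at $n=7$. A single attempt at the last step gives $\sqrt{2/\pi}\,2^{-n/2}$, which first falls below $0.01$ at $n=13$.

## 5 Autoregressive conditional heteroscedastic processes

The one-scale argument also applies to multiplicative noise. Let
$$X_n=g(\theta_{1,n},X_{n-1})\,\theta_{2,n}$$
be a chain on a closed subset of $\mathbb R$, again driven by i.i.d. pairs.

**Theorem 5.1.** *Assume the contraction condition of Definition 2.2. Suppose that $g\ge g_0>0$, that $E|g(\theta_1,x)-g(\theta_1,x')|\le L|x-x'|$ for some $L>0$, and that $\theta_2$ has a conditional density given $\theta_1$. Put*
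$$\widetilde\omega(t)=E\Big[\sup_{|a|\le t}\|\mathcal L(\theta_2\mid\theta_1)-\mathcal L(e^a\theta_2\mid\theta_1)\|\Big].$$
*There is $t>0$ with $\widetilde\omega(t)\le D/2$, and for every such $t$,*
$$\|\nu_n\|\le\max\Big\{1,\frac{2LW_0}{g_0Dt}\Big\}D^n.$$

*Proof.* Dilation is continuous in $L^1$, so $\widetilde\omega(t)\to0$. Since $g\ge g_0$,
$$E|\log g(\theta_1,x)-\log g(\theta_1,x')|\le L|x-x'|/g_0.$$
Total variation is invariant under rescaling. Arguing as in Theorem 4.1, we obtain (2) with $\varepsilon=D/2$ and $C=L/(g_0t)$. Now apply (4). ∎

**Example 5.1 (Asymmetric and linear ARCH).** Let $X_n=\sqrt{(aX_{n-1}+b)^2+c^2}\,Z_n$ with $a,c\ne0$. If $D=|a|E|Z_1|<1$, the theorem applies with $g_0=|c|$ and $L=|a|$.

Next let $X_n=(\beta_0+\beta_1X_{n-1})Z_n$ on $[0,\infty)$, with $\beta_0,\beta_1,Z_n>0$. If $D=\beta_1E[Z_1]<1$, the theorem applies with $g_0=\beta_0$ and $L=\beta_1$.

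In both models, the rates obtained in [12] under shape conditions therefore hold for every innovation density.

## References

1. N. Bou-Rabee, S. Mitra and A. Wibisono. Tail-sensitive KL and Rényi convergence of unadjusted Hamiltonian Monte Carlo via one-shot couplings. arXiv:2601.09019.
2. W. Doeblin and R. Fortet. Sur des chaînes à liaisons complètes. *Bull. Soc. Math. France* 65 (1937), 132–148.
3. N. Dunford and J. T. Schwartz. *Linear Operators, Part II*. Interscience, 1963.
4. D. Guibourg, L. Hervé and J. Ledoux. Quasi-compactness of Markov kernels on weighted-supremum spaces and geometrical ergodicity. arXiv:1110.3240.
5. M. Hairer and J. C. Mattingly. Ergodicity of the 2D Navier–Stokes equations with degenerate stochastic forcing. *Ann. of Math.* 164 (2006), 993–1032.
6. M. Hochman. On self-similar sets with overlaps and inverse theorems for entropy. *Ann. of Math.* 180 (2014), 773–822.
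7. N. Madras and D. Sezer. Quantitative bounds for Markov chain convergence: Wasserstein and total variation distances. *Bernoulli* 16 (2010), 882–908.
8. F. Malrieu. Some simple but challenging Markov processes. arXiv:1412.7516.
9. E. J. McShane. Extension of range of functions. *Bull. Amer. Math. Soc.* 40 (1934), 837–842.
10. M. Rásonyi. Rate estimates for total variation distance with applications. arXiv:2412.04013.
11. G. O. Roberts and J. S. Rosenthal. One-shot coupling for certain stochastic recursive sequences. *Stochastic Process. Appl.* 99 (2002), 195–208.
12. S. Sixta and J. S. Rosenthal. Convergence rate bounds for iterative random functions using one-shot coupling. arXiv:2112.03982.
13. P. P. Varjú. Absolute continuity of Bernoulli convolutions for algebraic parameters. *J. Amer. Math. Soc.* 32 (2019), 351–397.
14. L. Wu. Essential spectral radius for Markov semigroups (I): discrete time case. *Probab. Theory Related Fields* 128 (2004), 255–321.

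## 6 Appendix

### 6.1 Proof of Proposition 2.1

Part 1 follows from $\nu(u)\le\operatorname{osc}u$ and $\nu(u)\le\operatorname{Lip}(u)\,W(\mu,\mu')$. For part 2, divide the test function by $a$.

For part 3, monotonicity and the bound $\|\nu\|_r\le\|\nu\|$ are immediate. If $F$ is closed and nonempty, the functions $(1-d(\cdot,F)/r)_+$ are admissible at scale $r$ and converge to $1_F$ as $r\downarrow0$. Hence $\lim_{r\downarrow0}\|\nu\|_r\ge\nu(F)$. By inner regularity, the supremum of $\nu(F)$ over closed sets is $\|\nu\|$. ∎

### 6.2 Proof of Lemma 3.2

Let $u$ be admissible for $\|\cdot\|_r$ and put $U=Pu$. Then $\operatorname{osc}U\le1$ and
$$U(x)-U(y)\le\varepsilon+d(x,y)/R.$$
Define
$$w_0(x)=\inf_y\{U(y)+d(x,y)/R\},\qquad v_0=U-w_0.$$
We have $\operatorname{Lip}w_0\le1/R$ and $\inf U\le w_0\le U$. The inequality for $U$ gives $0\le v_0\le\varepsilon$. Therefore
$$(\nu P)(u)=\nu(v_0)+\nu(w_0)\le\varepsilon\|\nu\|+\|\nu\|_R,$$
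which proves part 1.

For part 2, contraction gives $\operatorname{Lip}U\le D/r$, so $\operatorname{Lip}v_0\le D/r+1/R$. Put
$$\alpha=\frac{D/r}{D/r+1/R},\qquad v=\alpha v_0,\qquad w=w_0+(1-\alpha)v_0,$$
so that $U=v+w$. Then $\operatorname{osc}v\le D$ and $\operatorname{Lip}v\le D/r$, which gives $\nu(v)\le D\|\nu\|_r$. Since $w_0\le w\le U$, we have $\operatorname{osc}w\le1$. Finally,
$$\operatorname{Lip}w\le\frac1R+(1-\alpha)\Big(\frac Dr+\frac1R\Big)=\frac2R,$$
so $\nu(w)\le\|\nu\|_{R/2}$. Add the two bounds and take the supremum over $u$. ∎

### 6.3 Proof of Theorem 3.4

We use two classical facts [3, Section XI.6]. Let $S$ be a Hilbert–Schmidt operator with nonzero eigenvalues $w_i$, counted with algebraic multiplicity. First, $\sum_i|w_i|^2\le\|S\|_{HS}^2$. Second, if no $w_i$ equals $1$, then Carleman's inequality holds:
$$\|(I-S)^{-1}\|_{op}\prod_i|(1-w_i)e^{w_i}|\le\exp\big(\tfrac12+\tfrac12\|S\|_{HS}^2\big).\tag{11}$$

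Choose a jointly measurable transition density $p(x,y)\le K$ with respect to $\lambda$. On the mean-zero subspace of complex $L^2(\lambda)$, define
$$T\varphi(y)=\int\varphi(x)p(x,y)\,\lambda(dx).$$
This subspace is invariant, and $\|T\|_{HS}^2\le\iint p^2\,d\lambda\,d\lambda\le K$.

**The eigenvalues.** Suppose that $T\varphi=\zeta\varphi$ with $\zeta\ne0$ and $\varphi\ne0$. Then $\varphi$ is bounded, because $p$ is. Bounded Lipschitz functions separate finite measures, so there is a real bounded Lipschitz $u$ with $\int u\varphi\,d\lambda\ne0$. Fix $x_0\in\mathcal X$. Since $\varphi$ has mean zero,
$$|\zeta|^n\Big|\int u\varphi\,d\lambda\Big|=\Big|\int(P^nu-P^nu(x_0))\varphi\,d\lambda\Big|\le D^n\operatorname{Lip}(u)\int d(x,x_0)|\varphi(x)|\,\lambda(dx).$$
The last integral is finite, so $|\zeta|\le D$. In particular, $(I-zT)^{-1}$ is analytic for $|z|<1/D$.

**The resolvent.** Let $|z|=t/D$ with $0<t<1$. The operator $S=zT$ satisfies $\|S\|_{HS}^2\le Nt^2$, and its eigenvalues satisfy $|w_i|\le t$. Hence
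$$\sum_i\log|(1-w_i)e^{w_i}|\ge-\sum_i\sum_{k\ge2}\frac{|w_i|^k}k\ge-N\sum_{k\ge2}\frac{t^k}k.$$
Since $t^2/2\le t$, inequality (11) gives $\|(I-zT)^{-1}\|_{op}\le\sqrt e\,(1-t)^{-N}$.

**The powers.** Cauchy's estimate with $t=n/(n+N)$ yields
$$\|T^n\|_{op}\le\sqrt e\,(D/t)^n(1-t)^{-N}\le\sqrt e\,(e+en/N)^ND^n.$$
The density $\psi$ of $\nu_1$ is a difference of two probability densities bounded by $K$, so $\|\psi\|_{L^2}^2\le2K$. The theorem follows from $\|\nu_{n+1}\|\le\frac12\|T^n\psi\|_{L^2}$. ∎

### 6.4 Lemmas related to the Uniform Sideways Theorem

*Proof of Lemma 4.4.* For almost every $\theta_1$, the density $f_s$ is bounded by $K$ and has a finite second moment. Its entropy integral therefore converges absolutely. The bound $f_s\le K$, the Gaussian maximum-entropy bound and Jensen's inequality give
$$-\log K\le H(s)\le\frac q2\log\big(2\pi e(\sigma^2+s^2)\big).$$
Hence $H(\sigma)-H(s)\le J$. Letting $s\to0$ in the same display gives $J\ge\frac q2\log2>0$.

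Fix $\theta_1$ and put $\tau=\sqrt{S^2-s^2}$. Let $G$ be an independent standard normal vector, so that $f_S=E_G[f_s(\cdot-\tau G)]$. By Fubini's theorem,
$$I:=E_G\big[\mathrm{KL}\big(f_s(\cdot-\tau G)\,\big\|\,f_S\big)\big]=h(f_S)-h(f_s).$$
Relative entropy is nonnegative, so $H$ is nondecreasing.

Identify densities with their laws and let $k(y)=\|f_s(\cdot-y)-f_S\|$. Pinsker's inequality, $\|\mu-\mu'\|\le\sqrt{\mathrm{KL}(\mu\|\mu')/2}$, and Jensen's inequality give $E_G[k(\tau G)]\le\sqrt{I/2}$. For all $y$ and $\Delta$, translation invariance gives
$$\|f_s-f_s(\cdot-\Delta)\|\le k(y)+k(y+\Delta).$$
Now average over $y=\tau G$. Since $0\le k\le1$ and $\|\mathcal L(\tau G)-\mathcal L(\tau G+\Delta)\|\le|\Delta|/(\sqrt{2\pi}\,\tau)$, we obtain
$$\|f_s-f_s(\cdot-\Delta)\|\le\sqrt{2I}+\frac{|\Delta|}{\sqrt{2\pi}\,\tau}.\tag{12}$$

Let $u$ be admissible at scale $r$. Replacing $\theta_2$ by $\theta_2+sG$ changes each of $Pu(x)$ and $Pu(x')$ by at most $sE|G|/r\le s\sqrt q/r$. After this replacement, condition on $\theta_1$ and apply (12) with $\Delta=g(\theta_1,x)-g(\theta_1,x')$. Finally, average over $\theta_1$, using
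$$E\big[\sqrt{2I}\big]\le\sqrt{2(H(S)-H(s))}\qquad\text{and}\qquad E|\Delta|\le D|x-x'|.$$
This proves (10). ∎

*Proof of Lemma 4.5.* Let $s_i=2^{-i}\sigma$ and $i_0=0$. Given a finite $i_{j-1}$, let $i_j$ be the least $i>i_{j-1}$ such that
$$H(s_{i_{j-1}})-H(s_i)>D^2/8,$$
with $i_j=\infty$ if there is no such $i$. By Lemma 4.4, $i_j$ can be finite only if $jD^2/8<J$. The first index $N'$ with $i_{N'}=\infty$ therefore satisfies $1\le N'\le N$.

Put $S_j=s_{i_j}$ for $j<N'$, put $S_{N'}=0$, and let $r_j=8\sqrt q\,S_j/D$. We check (5) in three cases.

**Case 1: $j<N'$ and $i_j=i_{j-1}+1$.** Here $r_j=r_{j-1}/2$. By contraction and Proposition 2.1, the left side of (5) is at most $2D|x-x'|/r_{j-1}$.

**Case 2: $j<N'$ and $i_j\ge i_{j-1}+2$.** Apply (10) with $r=r_j$, $S=S_{j-1}$ and $s=2S_j\le S/2$. The first term equals $D/2$. The second is at most $D/2$, by minimality of $i_j$. The third is at most
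$$\frac{D|x-x'|}{\sqrt{3\pi/2}\,S_{j-1}}\le\frac{4\sqrt q\,|x-x'|}{r_{j-1}}.$$

**Case 3: $j=N'$.** Apply (10) with $S=S_{N'-1}$, $s=s_i$ and any $r>0$, and let $i\to\infty$. This gives
$$\|P(x,\cdot)-P(x',\cdot)\|_r\le\frac D2+\frac{4\sqrt q\,|x-x'|}{r_{N'-1}}.$$
Now let $r\downarrow0$ and use Proposition 2.1. ∎

### 6.5 Proof of Theorem 4.3

We construct a chain that stores the difference between the two copies at one of $m+1$ scales. The mean difference decays at a rate close to $D$ at each scale, and it occasionally passes to the next finer scale. The choice of the $m$ passage times produces the factor $\binom nm$.

**Parameters.** Choose an integer $Q\ge3$ and $c>0$, depending only on $D$ and $m$, such that
$$\frac1{Q-2}+cQ^m\le\frac{D-D^2}2,\qquad c\le\frac{(1-D)^2}2.$$
Let $L\ge4/(D-D^2)$ be an integer, and let $B\ge n$ be an integer multiple of $b$. Put
$$p=\frac{1+D^2-c}2,\qquad a=\frac D{p+c/B}.$$
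Then $c\le D\le(1+D)^2/4\le p\le1$. Thus $a\le4D/(1+D)^2$, and the definition of $b$ gives
$$\frac a2+\frac1b\le\frac12.\tag{13}$$

**The noise.** Write $\{z\}$ for the fractional part of $z$. Let $\theta_2$ be uniform on the set of $z\in[0,1)$ for which $\{B^jz\}<1/b$ for $j=0,\dots,m$. These are the numbers whose first $m+1$ digits in base $B$ are all less than $B/b$. The set has measure $b^{-(m+1)}$, so the density is at most $b^{m+1}$.

**The random function.** For a word $s\in\{0,1\}^m$, let $|s|$ be its number of ones. Put
$$\ell(s)=L\sum_{i=1}^ms_iQ^{m-i},\qquad I_s=[\ell(s),\ell(s)+1].$$
The numbers $\ell(s)$ are distinct multiples of $L$, so the intervals are disjoint. The variable $\theta_1$, independent of $\theta_2$, selects one of four moves $s\mapsto s^+$:

- a *hold*, $s^+=s$, with probability $D^2$;
- two *shifts*, $s^+=(i,s_1,\dots,s_{m-1})$ for $i=0,1$, each with probability $(1-D^2-c)/2$;
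- a *jump*, with probability $c$, to the word made of $\min(|s|+1,m)$ ones followed by zeros.

Call a move *good* if it is a hold, a shift with $|s^+|=|s|$, or a jump from a word with $|s|<m$. Exactly one of the two shifts preserves $|s|$. So, from every word, the good moves that preserve $|s|$ have total probability $p$.

Let $y_j(x)=\operatorname{dist}(B^jx,\mathbb Z)\in[0,1/2]$. For $x\in I_s$, define
$$g(\theta_1,x)=\begin{cases}\ell(s^+)+aB^{-|s^+|}\,y_{|s|}(x)&\text{if the move is good,}\\ \ell(s^+)&\text{otherwise.}\end{cases}$$
Extend $g(\theta_1,\cdot)$ linearly across the gaps between the intervals, and by constants on the two remaining half-lines.

**Contraction.** The function $y_j$ is $B^j$-Lipschitz. So for $x,x'$ in the same interval,
$$E|g(\theta_1,x)-g(\theta_1,x')|\le a(p+c/B)|x-x'|=D|x-x'|.$$

Now let $x\in I_s$ and $x'\in I_{s'}$ with $s\ne s'$, and put $\Lambda=|\ell(s)-\ell(s')|\ge L$. If the words first differ at position $i$, then
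$$\Lambda\ge LQ^{m-i}\,\frac{Q-2}{Q-1}.$$
After a common shift, their $\ell$-values differ by at most $LQ^{m-i}/(Q-1)\le\Lambda/(Q-2)$. After a jump, they differ by at most $LQ^m\le Q^m\Lambda$. Since $g-\ell(s^+)\in[0,1/2]$,
$$E|g(\theta_1,x)-g(\theta_1,x')|\le\Big(D^2+\frac1{Q-2}+cQ^m\Big)\Lambda+\frac12\le\frac{D+D^2}2\Lambda+\frac12.$$
By the choice of $L$, this is at most $D(\Lambda-1)\le D|x-x'|$. Linear interpolation preserves the bound within each gap, and the triangle inequality extends it to all $x,x'\in\mathbb R$.

**The lower bound.** Drive both copies with the same random variables, starting from $X_0=1/2$ and $X_0'=0$. Both start in $I_{(0,\dots,0)}$. By (13), at each time $k$ they lie in a common interval $I_{s(k)}$. Put
$$Y_k=y_{|s(k)|}(X_k),\qquad Y_k'=y_{|s(k)|}(X_k'),$$
so that $Y_0-Y_0'=1/2$.

Suppose that move $k$ is good, and let $j=|s(k)|$. Then $B^jX_k$ differs from $aY_{k-1}+\{B^j\theta_{2,k}\}$ by an integer. By (13), the latter number lies in $[0,1/2]$, so it equals $Y_k$. The same holds for the second copy, and hence
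$$Y_k-Y_k'=a(Y_{k-1}-Y_{k-1}').$$
After a move that is not good, the copies coincide forever. Therefore $Y_n-Y_n'$ equals $a^n/2$ if all $n$ moves are good, and equals $0$ otherwise.

The event that all moves are good and $|s(n)|=m$ consists of exactly $m$ jumps and $n-m$ good moves that preserve $|s|$. Its probability is $\binom nmc^mp^{n-m}$. Testing against the function $u=2y_m1_{I_{(1,\dots,1)}}$, which takes values in $[0,1]$, gives
$$\|\nu_n\|\ge\binom nmc^mp^{n-m}a^n\ge\binom nmc^mD^n\Big(1+\frac c{pB}\Big)^{-n}\ge\frac{c^m}e\binom nmD^n.$$
The last step uses $c\le p$ and $B\ge n$. ∎
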